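# The bit complexity of solving *H*-horizon, stationary Markov decision problems exactly is nearly proportional to *H*

Claude

*Autonomous unpublished manuscript*

We study the time needed to solve the $H$-horizon, stationary Markov decision problem exactly on a deterministic multitape Turing machine. Dynamic programming in exact arithmetic takes time proportional to $H^2$. We reduce this to $H\log^2 H$, times a polynomial in the size of the other data. We also exhibit a fixed problem whose optimal first control cannot be found in time $o(H/\log H)$. Under Tseng's stability assumption, we show that the best exponent of $1/(1-\alpha)$ in the time to find an optimal policy is exactly one, where $\alpha$ is the discount factor. An analogous result holds for stable undiscounted problems in which all stationary policies are proper. The lower bounds use no unproved hypothesis.

computational complexity * dynamic programming * Markov decision process * lower bounds

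## 1. Introduction

The horizon $H$ of a stationary Markov decision problem takes about $\log H$ bits to specify, yet dynamic programming performs $H$ iterations [10]. Tseng [14] showed that the iterations can be cut short when the infinite horizon problem has only one optimal stationary policy. Their number is then proportional to $1/(1-\alpha)$, where $\alpha$ is the discount factor. He also pointed to the lack of negative results. Balaji et al. [1] later proved that finding an optimal first control is EXPTIME-complete. Their theorem excludes polynomial time, but it does not determine the exponent of $H$, and it does not address Tseng's assumption. In this article we determine the exponents of both $H$ and $1/(1-\alpha)$.

We use the notation of [14]. There are $n$ states. Control $k\in D_i$ at state $i$ costs $g_i^k$ and leads to state $j$ with probability $p_{ij}^k$. The vector of terminal costs is $c$, and $\alpha\in(0,1]$. Put

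$$T_i^k(x)=g_i^k+\alpha\sum_j p_{ij}^k x_j,\qquad T_i(x)=\min_{k\in D_i}T_i^k(x).$$

The cost-to-go vector at time $t$ is $x(t)=T^{H-t}(c)$. An *optimal policy* selects, for each $t<H$ and each $i$, a control minimizing $T_i^k(x(t+1))$. An *optimal first control* is such a minimizer for $t=0$ and a given initial state. We call the problem *stable* if its infinite horizon version has a unique optimal stationary policy. The following is assumed throughout.

**Assumption A.** The discount factor and the probabilities are rational, and the costs are integers.

Let $\delta\ge2$ be the least common denominator of $\alpha$ and the probabilities that is also at least the absolute value of every cost. Let $\bar m$ be the number of nonzero probabilities, and let $L=\bar m\log\delta$. Logarithms are in base 2. We write $\|\cdot\|$ for the maximum norm, $|\cdot|_1$ for the $\ell_1$-norm, and $y^+$ for the componentwise positive part of $y$.

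For stable problems with $\alpha=1$ we also require:

**Assumption B.** There is a cost-free absorbing state $*$ that every stationary policy reaches with probability one.

In that case, let $S_0=\{*\}$. Let $S_s$ consist of the states outside $S_0\cup\dots\cup S_{s-1}$ from which every control enters that union with positive probability. Let $S_r$ be the last nonempty layer and $\eta$ the least positive transition probability. Tseng's bound for this case is polynomial in $\eta^{-r}$. We set

$$K=1/(1-\alpha)\ \text{ if }\alpha<1,\qquad K=\eta^{-r}\ \text{ if }\alpha=1.$$

*Time* means the number of steps of a deterministic multitape Turing machine. The entries of $T^s(c)$ can have on the order of $s\log\delta$ bits. Hence exact dynamic programming takes time quadratic in the number of iterations, and we know of no better earlier bound. Our results are as follows.

| Case | Dynamic programming, truncated if stable | New upper bound | Unattainable |
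|---|---|---|---|
| General | $\mathrm{poly}(L)H^2$ | $\mathrm{poly}(L)H\log^2H$ | $o(H/\log H)$, with $L=O(1)$ |
| Stable, $\alpha<1$ | $\mathrm{poly}(L)K^2$ | $\mathrm{poly}(L)K$ | $o(K/\log K)$, with $L+\log H=O(\log K)$ |
| Stable, $\alpha=1$, Assumption B | $\mathrm{poly}(L)K^2$ | $\mathrm{poly}(L)K$ | $o(K/\log K)$, with $L+\log H=O(\log K)$ |

The upper bounds are for a whole optimal policy and, in the first row, for the exact $x(0)$ as well. The other two rows omit the time $O(\log H)$ to read $H$. The lower bounds are for a single choice between two controls, so they do not come from the length of the output.

The main new ingredient is an on-line method for deciding the signs of linear forms in a vector that undergoes a long sequence of linear maps. It gives the upper bounds. It also carries lower bounds over to machines that add and compare numbers of any length in one step.

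Several of the ideas have antecedents. Working with leading digits on recursively halved blocks comes from the gcd algorithms of Lehmer [9] and Schönhage [11]. Raising the precision only after cancellation is customary in computational geometry [12]. Behind the rounding theorem of Frank and Tardos [5] is the fact that small integer forms detect at most $d$ scales in a vector of $\mathbb R^d$; our Lemma 1 is a version of this fact. The closest algorithmic result that we know is by Bell and Schleimer [3]. They use train tracks to solve the word problem in mapping class groups, which act by special piecewise linear maps, in time $O(H\log^3H)$ for words of length $H$. Our method needs no structure in the maps, not even invertibility. The lower bounds build on the machine simulation of Siegelmann and Sontag [13] and on the time hierarchy argument [6,8].

Sections 2 and 3 give the upper and the lower bound for general problems. Sections 4 and 5 treat stable problems, with and without discounting. Section 6 discusses extensions and what remains open.

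## 2. General case, upper bound

Dynamic programming uses its long numbers only to decide signs. No fixed precision suffices for this, because the terms of a sum may nearly cancel. However, each near cancellation reveals a linear form that is unusually small, and that form can be adopted as a new coordinate. We first show that this can happen only a few times.

**Lemma 1.** *Let $v\in\mathbb R^d$, let $N\ge1$, and let $\mathcal A$ be the set of nonzero integer rows $a$ with $|a|_1\le N$.*

(a) *The coefficients of any $a\in\mathcal A$ in a basis drawn from $\mathcal A$ are fractions whose numerators and common denominator are integers of absolute value at most $N^d$.*

(b) *Start from a basis drawn from $\mathcal A$. Repeatedly replace a member $a'$ by some $a\in\mathcal A$ satisfying*

$$|av|<|a'v|/(dN^d),\tag{1}$$

*always retaining a basis. Then there are at most $d(d-1)/2$ replacements.*

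**Proof.** Part (a) follows from Cramer's rule and Hadamard's inequality.

For (b), choose $b_1,\dots,b_d$ in turn, with $b_j$ minimizing $|bv|$ over all $b\in\mathcal A$ outside the span of $b_1,\dots,b_{j-1}$. Then $|b_1v|\le\dots\le|b_dv|$. For $a\in\mathcal A$, let $\rho(a)$ be the least $j$ such that $a$ lies in the span of $b_1,\dots,b_j$. The choice of $b_{\rho(a)}$ and part (a) give

$$|b_{\rho(a)}v|\le|av|\le dN^d\,|b_{\rho(a)}v|.$$

Thus $\rho(a')\le\rho(a)$ would imply $|a'v|\le dN^d|av|$. So (1) forces $\rho(a)<\rho(a')$, and each replacement lowers the sum of $\rho$ over the basis. This sum is at most $d^2$. It is at least $d(d+1)/2$, since at most $j$ members of a basis have $\rho\le j$. □

The rows $b_j$ serve only in the proof and are never computed.

Consider now the following *sign problem*. We are given $d$, $H\ge2$, a power of two $B\ge4d$, and $v(0)\in\mathbb Z^d$ with $\|v(0)\|\le B$. In round $s=0,\dots,H-1$, a user asks at most $q$ questions, where $q\ge1$. Each asks for the sign (positive, zero or negative) of $av(s)$ for an integer row $a$ with $|a|_1\le B$, and must be answered at once. The user then supplies an integer matrix $A_s$ whose rows have $\ell_1$-norm at most $B$, and $v(s+1)=A_sv(s)$.

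By appending identity matrices we may suppose that $H$ is a power of two. Halve the interval $[0,H)$ repeatedly to obtain a binary tree of *blocks* $[s,s+h)$. A block is open during its own rounds. Parents open before their children and close after them. On closing, a block hands the product $A_{s+h-1}\cdots A_s$ to its parent. If $h>1$, it obtains this by multiplying the products of its two children. The rows of the product have $\ell_1$-norm at most $B^h$.

Fix a block $[s,s+h)$, and write $N=B^h$ and $v=v(s)$. A *request* to this block is an integer row $a$ with $|a|_1\le N$. The block must return a binary floating point number $y$, with $O(d\log N)$ significant bits, such that

$$|y-av|\le N^{-4d}|y|.\tag{2}$$

Then $y$ and $av$ have the same sign, including when one of them is zero. The user's questions in round $s$ are sent as requests to $[s,s+1)$. The root answers its requests exactly from $v(0)$.

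Any other block can *forward* a request $a$ to its parent. A first child sends $a$. A second child sends $aM$, where $M$ is its sibling's product. In both cases the row sent has $\ell_1$-norm at most $N^2$, so it is a valid request to the parent, and the quantity approximated is $av$. By (2) for the parent, the answer $y$ satisfies

$$|y-av|\le N^{-8d}|y|.\tag{3}$$

Each block other than the root keeps a basis $a_1,\dots,a_d$ of forwarded rows, together with the answers $y_1,\dots,y_d$.

**Basis Exchange Algorithm**

*Phase 0.* On opening, take the unit rows as the basis and forward each of them. Afterwards run Phases 1–3 for every request $a$.

*Phase 1.* Solve $a=\sum_i\lambda_ia_i$ exactly. Let $Y=\max_i|\lambda_iy_i|$. Let $y$ be the exact sum of those terms $\lambda_iy_i$ whose absolute value is at least $N^{-8d}Y$.

*Phase 2.* If $|y|<N^{-3d}Y$, make an *exchange*: forward $a$, reset $y$ to the answer, and replace $(a_i,y_i)$ by $(a,y)$ for an index $i$ attaining $Y$.

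*Phase 3.* Return $y$, rounded away from zero to $4d\log N+2$ significant bits.

**Lemma 2.** *Every answer satisfies (2). Each block forwards at most $d(d+1)/2$ rows, however many requests it receives.*

**Proof.** We argue by induction from the root, so (3) may be assumed. An exchange occurs only if $Y>0$. Then $\lambda_i\ne0$, so the stored rows remain a basis.

By (3) and the bound on the omitted terms, Phase 1 ends with

$$|y-av|\le2dN^{-8d}Y.\tag{4}$$

If there is no exchange, the right side is at most $2dN^{-5d}|y|$. Since $N^d\ge4d$, this gives

$$|y-av|\le\tfrac12N^{-4d}|y|.$$

After an exchange the same inequality follows from (3). Rounding adds an error of at most $\frac12N^{-4d}|y|$ and does not decrease $|y|$. This proves (2).

Suppose that $a$ replaces $a_i$. Lemma 1(a) gives $|\lambda_i|\le N^d$, and (3) gives $|y_i|\le2|a_iv|$. From (4) and the test in Phase 2,

$$|av|<2N^{-3d}Y\le4N^{-2d}|a_iv|\le|a_iv|/(dN^d).$$

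By Lemma 1(b) there are at most $d(d-1)/2$ exchanges. Phase 0 forwards another $d$ rows. □

**Proposition 1.** *The sign problem can be solved, and $v(H)$ computed exactly, in time $q\cdot\mathrm{poly}(d,\log B)\cdot H\log^2H$.*

**Proof.** A block of length one receives at most $q$ requests. By Lemma 2, a longer block receives at most $d(d+1)$.

Consider one request to a block of length $h$, leaving aside the parent's work. Fraction-free elimination [2] finds the $\lambda_i$ with $O(d^3)$ operations on integers of $O(d\log N)$ bits. If $Y>0$, the terms retained in Phase 1 are within a factor $N^{8d}$ of each other in absolute value. After removal of the common denominator and a common power of two, they too are integers of $O(d\log N)$ bits. A nonzero $|av|$ lies between $1$ and $B^{H+1}$, so all exponents have $O(\log(dH\log B))$ bits.

Integers of $b$ bits can be multiplied in time $O(b\log b)$ [7], and hence divided in the same time by Newton iteration. As $\log N=h\log B$, the request takes time

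$$\mathrm{poly}(d,\log B)\cdot h\log H.\tag{5}$$

The same bound covers opening and closing the block.

The open blocks form a path from the root. Store their records consecutively on one tape, each in a space of size $\mathrm{poly}(d,\log B)(h+\log H)$. Control passes only between adjacent records, so (5) also covers the movement of the heads.

There are $H/h$ blocks of length $h$, and $1+\log H$ lengths. Summing (5) gives the stated time. Finally, $v(H)$ is the root's product times $v(0)$. □

**Proposition 2.** *For any $\alpha\in(0,1]$ and $H\ge2$, an optimal policy and the exact vector $x(0)$ can be computed in time $\mathrm{poly}(L)H\log^2H$.*

**Proof.** Take $d=n+1$ and $v(s)=\delta^{2s}(1,T^s(c))$. The row

$$a_i^k=\delta^2(g_i^k,\alpha p_{i1}^k,\dots,\alpha p_{in}^k)$$

is integral, has $\ell_1$-norm at most $2\delta^3$, and satisfies $a_i^kv(s)=\delta^{2s+2}T_i^k(T^s(c))$. Let $B$ be the least power of two that is at least $\max\{4\delta^3,4d\}$.

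In round $s$, at most $\bar m$ questions about rows $a_i^k-a_i^l$ identify a minimizing control $k_i$ at every state $i$. These controls are optimal at time $H-1-s$. The matrix $A_s$ has first row $(\delta^2,0,\dots,0)$, followed by the rows $a_i^{k_i}$. Now apply Proposition 1. □

## 3. General case, lower bound

A *colored machine* is a multitape Turing machine with alphabet $\{0,1\}$ that starts on all-zero tapes, never halts, and has each of its states colored 1 or 2. The next two lemmas adapt known arguments. They are proved in Appendices A and B.

**Lemma 3.** *For each colored machine there are a square rational matrix $W$ and an integer vector $y(0)$ with the following property. If $y(t+1)=(Wy(t))^+$, then the first entry of $Wy(4\tau)$ is negative when the color after $\tau$ steps is 1, and positive when it is 2.*

**Lemma 4.** *There are a colored machine and an integer $C\geq 1$ such that its color $f(j)$ after $C2^{j^2}$ steps cannot be computed from $j$ in time $o(2^{j^2}/j^2)$.*

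Apply Lemma 3 to the machine of Lemma 4, and let $d$ be the order of $W$. We turn $W$ into transition probabilities by perturbing a uniform matrix, a device going back to Turakainen [15]. Signed numbers are represented as differences from a reference value, as in [1].

Define a problem $\mathcal M$ with states $*,0,1,\dots,d$, initial state 1, and zero running costs. Let $\pi=1/(2d+2)$, and fix a rational $\theta>0$ with $\theta\sum_j|W_{ij}|<\pi$ for all $i$.

- State $*$ is absorbing.
- Control 1 is available at $0,\dots,d$. It leads to $*$ with probability $1/2$ and to each of $0,\dots,d$ with probability $\pi$.
- Control 2 is available at $i=1,\dots,d$. It leads to $*$ with probability $1/2$, to $j\ge1$ with probability $\pi+\theta W_{ij}$, and to $0$ with probability $\pi-\theta\sum_jW_{ij}$.

All the listed probabilities are positive, and Assumption B holds. The terminal costs are $c_*=c_0=0$ and $c_i=-y_i(0)$.

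**Proposition 3.** *Fix any rational $\alpha\in(0,1]$. No algorithm, given $H$, finds an optimal first control of $\mathcal M$ in time $o(H/\log H)$.*

**Proof.** For a cost vector $x$, let $\Delta x=(x_0-x_i)_{i=1}^d$. Then

$$T_0(x)-T_i^1(x)=0,\qquad T_0(x)-T_i^2(x)=\alpha\theta\,(W\Delta x)_i.\tag{6}$$

Hence $\Delta T(x)=\alpha\theta(W\Delta x)^+$, and by induction $\Delta T^t(c)=(\alpha\theta)^ty(t)$. Put

$$H_j=4C2^{j^2}+1.$$

By (6) and Lemma 3, the unique optimal first control for horizon $H_j$ is $f(j)$, whatever the value of $\alpha$. The number $H_j$ can be written down in time polynomial in $j$, and $H_j/\log H_j=\Theta(2^{j^2}/j^2)$. Lemma 4 now gives the result. □

In particular, no bound $F(L)H^{1-\varepsilon}$ with $\varepsilon>0$ is possible for any function $F$, even when $\alpha=1/2$.

## 4. Stable, discounted case

Here $\alpha<1$ and $K=1/(1-\alpha)$. Let $x^*$ be the fixed point of $T$. The optimal stationary policies are those that attain the minimum in every $T_i(x^*)$. The following is a form of Tseng's Lemma 1 [14]. We include the argument because Section 5 needs it.

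**Lemma 5.** *There is a number $\bar t=O(n^2K\log\delta)$, computable in time $\mathrm{poly}(L)$, such that for $t\ge\bar t$ every control minimizing $T_i^k(T^t(c))$ also minimizes $T_i^k(x^*)$.*

**Proof.** Let $P$ and $g$ be the transition matrix and cost vector of an optimal stationary policy. Then $x^*$ solves the integer system $\delta^2(I-\alpha P)x^*=\delta^2g$. By Cramer's rule, its entries have a common denominator at most $(2\delta^2)^n$, and $\|x^*\|\le(3\delta^3)^n$. So each nonzero difference $T_i^k(x^*)-x_i^*$ is at least $\gamma=\delta^{-2}(2\delta^2)^{-n}$.

It therefore suffices that $\|T^t(c)-x^*\|<\gamma/2$. This distance never increases, and any $n$ iterations multiply it by at most $1-1/K$. A sufficiently large constant multiple of $n^2\lceil K\rceil\lceil\log\delta\rceil$ thus serves as $\bar t$. □

For a stable problem, an optimal policy can consequently be written as one stationary policy followed by an explicit list for at most $\bar t$ final periods.

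**Proposition 4.** (a) *For stable problems with $\alpha<1$, an optimal policy in this form can be computed in time $\mathrm{poly}(L)K+O(\log H)$.*

(b) *There are fixed probabilities and costs, giving a stable problem for every $\alpha\in(0,1)$, for which no algorithm, given $\alpha$ and $H$, finds an optimal first control in time $o(K/\log K)$. This holds even on the inputs with $K=2H$. Hence no bound $\mathrm{poly}(L,\log H)K^{1-\varepsilon}$ with $\varepsilon>0$ is possible for stable problems.*

**Proof.** (a) Apply Proposition 2 with horizon $\min\{H,\bar t+1\}$. If $H$ is larger, Lemma 5 and stability show that the controls found in the last iteration are optimal in all the remaining periods. Since $K\le\delta$, the factor $\log^2\bar t$ is polynomial in $L$.

(b) We add to $\mathcal M$ a timer that breaks all ties in the long run but has no effect for the first $K/2$ iterations. There are two new states.

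- State $w$ is absorbing, with running cost 0 and terminal cost 2.
- State $z$ has terminal cost 0. Its control 1 leads to $*$ at cost 0, and its control 2 leads to $w$ at cost $-1$.

At each of $1,\dots,d$, the transition to $*$ under control 2 is redirected to $z$.

We first check stability. State $z$ is visited at most once, so all entries of $x^*$ lie in $[-1,0]$. Also $x_z^*=-1$, attained only by control 2. For $1\le i\le d$,

$$T_i^1(x^*)-T_i^2(x^*)=\alpha\Big(\frac12+\sum_{j=0}^d(\pi-p_{ij}^2)x_j^*\Big)\ge\alpha\Big(\frac12-\sum_{j=0}^d(\pi-p_{ij}^2)^+\Big)>0,\tag{7}$$

because each $p_{ij}^2$ is positive and $(d+1)\pi=1/2$. So the optimal stationary policy is unique.

Now take $H=H_j$ and $\alpha=1-1/(2H)$. For $1\le t\le H$ we have $\alpha^t\ge1/2$, and so

$$[T^t(c)]_z=\min\{0,\,2\alpha^t-1\}=0=[T^t(c)]_*.$$

The values at $z$ and $*$ also agree for $t=0$. The redirection therefore changes nothing within the horizon, and the unique optimal first control is still $f(j)$. The instance can be written down in time polynomial in $j$, with $K=2H_j$ and $L=O(\log K)$. Lemma 4 completes the proof. □

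The bounds in [14] count arithmetic operations, so one may ask whether exact arithmetic at unit cost escapes our lower bounds. For the operations used by dynamic programming it does not. An *additive machine*, a variant of the model in [4], is a finite program with a fixed number of rational registers. In one step it can load a constant or an input number, multiply a register by such a number, add or subtract two registers, or branch on a sign. With inputs $H$ and $\alpha$, it can solve the problems of Propositions 3 and 4(b) in $O(H)$ steps by dynamic programming.

**Proposition 5.** *Let $0<\varepsilon<1$. No additive machine finds an optimal first control in $O(H^{1-\varepsilon})$ steps, either for $\mathcal M$ with a fixed rational $\alpha$ or for the stable problem of Proposition 4(b) with $K=2H$.*

**Proof.** Represent the registers by integer numerators and one positive common denominator. Each step is then a sign question or a multiplication by an integer matrix with entries $O(H)$. Apply Proposition 1 with fixed $d$, with $\log B=O(\log H)$, and with $O(H^{1-\varepsilon})$ rounds. This yields a Turing machine that finds the control in time $H^{1-\varepsilon}(\log H)^{O(1)}$, contrary to Proposition 3 or 4(b). □

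A step-by-step simulation would square the running time, and would exclude only exponents below $1/2$.

## 5. Stable, undiscounted case

Here $\alpha=1$, Assumption B holds, and $K=\eta^{-r}$. We use three facts from [14, Section 4 and Appendix D]. The number $r$ is computable in polynomial time. On vectors that vanish at $*$, the map $T^r$ is a contraction of modulus $1-\eta^r$ in the maximum norm. Finally, if $x^*$ is the fixed point of $T$ among these vectors, the optimal stationary policies are those attaining the minimum in every $T_i(x^*)$.

**Proposition 6.** (a) *For stable problems with $\alpha=1$ that satisfy Assumption B, an optimal policy in the form of Section 4 can be computed in time $\mathrm{poly}(L)\eta^{-r}+O(\log H)$.*

(b) *There is a family of such problems, with $\eta$ fixed and $L+\log H=O(r)$, on which no algorithm finds an optimal first control in time $o(\eta^{-r}/r)$.*

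**Proof.** (a) Subtracting $c_*$ from all terminal costs changes no optimal control and at most doubles $\delta$, so suppose that $c_*=0$. In the proof of Lemma 5, delete the row and column of $*$ from the linear system. The remaining matrix is nonsingular by Assumption B, and the same determinant bounds hold. Since $r\le n$, any $n$ iterations again multiply the distance to $x^*$ by at most $1-1/K$. So Lemma 5 holds. As $K\le\delta^n$, the proof of Proposition 4(a) applies.

(b) Let $\eta\le1/2$ be the least positive probability in $\mathcal M$. Take $H=H_j$, and let $\ell$ be least with $\eta^{-\ell}\ge2H$. In the problem of Proposition 4(b), replace $w$ by states $w_1,\dots,w_\ell$, each with running cost 0 and terminal cost 2. Control 2 at $z$ now leads to $w_\ell$. From $w_i$ the process moves to $w_{i-1}$ with probability $\eta$ and to $w_\ell$ otherwise, where $w_0=*$.

We have $0\in S_1$, $\{1,\dots,d\}\subseteq S_2$, $w_i\in S_i$ and $z\in S_{\ell+1}$. Thus Assumption B holds, $r=\ell+1$, $\eta^{-r}=\Theta(H)$ and $L=O(r)$. The proof of stability, including (7), is unchanged.

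Absorption from $w_\ell$ requires $\ell$ consecutive downward moves. Its probability within $H$ steps is therefore at most $H\eta^\ell\le1/2$. Hence $[T^t(c)]_{w_\ell}\ge1$ and $[T^t(c)]_z=0$ for all $t\le H$. The unique optimal first control is again $f(j)$. The instance can be written down in time polynomial in $j$, so Lemma 4 applies. □

## 6. Conclusion and extensions

Up to logarithmic factors, the worst-case time to solve a fixed $H$-horizon problem exactly is proportional to $H$. Stability lets one replace $H$ by $1/(1-\alpha)$, or by $\eta^{-r}$ under Assumption B, but not by any smaller power of these quantities. In this sense Tseng's truncation cannot be improved.

The proof of Proposition 2 uses neither stationarity nor the fact that every state minimizes. It applies equally to turn-based stochastic games, and to time-varying data with a common $\delta$.

Our bounds in $H$ differ by a factor $\log^3H$, and we have not tried to minimize the polynomial in $L$. The lower bounds are attained along an infinite sequence of horizons and concern deterministic, exact computation. We do not prove the same exponent for random access machines, for randomized algorithms, or for machines that multiply two registers at unit cost.

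## Appendix A

We prove Lemma 3, using the encoding of [13]. Cut each tape just to the left of its head into two infinite bit sequences, both read outward. Encode a sequence $b_1b_2\dots$ by

$$\xi=\sum_{i\ge1}(2b_i+1)4^{-i}\in[1/3,1].$$

Then $4\xi\le2$ if $b_1=0$, and $4\xi>3$ if $b_1=1$. Hence

$$b_1=(4\xi-2)^+-(4\xi-3)^+.\tag{8}$$

Deleting the first bit sends $\xi$ to $4\xi-2b_1-1$. Prefixing a bit $b$ sends it to $(\xi+2b+1)/4$. So, given the machine state $\sigma$ and the vector $\beta$ of first bits, one step sends each code $\xi_l$ to $\phi_{l\sigma\beta}(\xi_l)$ for a rational affine function $\phi_{l\sigma\beta}$. Let $\Lambda$ be an integer bounding the absolute values of all these functions on $[0,1]$.

The coordinates of $y$ form four groups. Each group is computed from the preceding one, cyclically, by taking positive parts of linear forms. Group 0 holds a coordinate $u=1$, the indicators $e_\sigma$ of the machine state, and the codes $\xi_l$. Every group carries a copy of $u$, which supplies the constant terms below.

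- Group 1 copies the $e_\sigma$ and $\xi_l$, and forms the two terms of (8) for each code. It also contains the first coordinate of $y$, whose linear form is $\sum_\sigma\pm e_\sigma$, with a minus sign for color 1 and a plus sign for color 2.
- Group 2 copies the $\xi_l$. With $\hat b_l$ the first bit of sequence $l$, obtained from (8), it forms
$$\chi_{\sigma\beta}=\Big(e_\sigma-\sum_{l:\beta_l=0}\hat b_l-\sum_{l:\beta_l=1}(1-\hat b_l)\Big)^+.$$
This is 1 for the actual pair $(\sigma,\beta)$ and 0 for all others.
- Group 3 copies the $\chi_{\sigma\beta}$ and forms
$$\psi_{l\sigma\beta}=\big(\phi_{l\sigma\beta}(\xi_l)-\Lambda(1-\chi_{\sigma\beta})\big)^+.$$
This is the new code for the actual pair and 0 for all others.
- Group 0 sets $\xi_l=\sum_{\sigma,\beta}\psi_{l\sigma\beta}$. It sets $e_{\sigma'}$ to the sum of $\chi_{\sigma\beta}$ over the pairs whose next state is $\sigma'$.

All copied values are nonnegative, so taking positive parts preserves them. Start with the initial configuration in group 0 and zeros elsewhere. At time $4\tau$, group 0 then holds the configuration after $\tau$ steps, which gives the required sign. The initial codes equal $1/3$. Multiplying the initial vector by 3 makes it integral and changes no sign. □

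## Appendix B

We prove Lemma 4 by diagonalization, as in [6]. By [8] there is a universal machine $U$ with the following property. If the $e$-th multitape machine halts in $t$ steps on an input of length $m$, then $U$ reproduces its output in $O((t+m)\log(t+m+2))$ steps. The implied constant depends only on $e$.

The colored machine works in stages $j=1,2,\dots$. Let $e(j)$ be the exponent of 2 in $j$, so that every index occurs infinitely often. In stage $j$ the machine runs $U$ on machine $e(j)$ and input $j$ for exactly $2^{j^2}$ steps, idling if $U$ halts early. It then erases its scratch work. At the end of the stage it takes color 2 if $U$ halted with output 1, and color 1 otherwise. It keeps this color until the next stage ends.

A binary counter on a separate tape counts the steps at constant amortized cost. Recoding in the alphabet $\{0,1\}$ costs a further constant factor. Hence, for some integer $C$, stage $j$ takes between $2^{j^2}$ and $\frac12C2^{j^2}$ steps. Stage $j$ has therefore ended by step $C2^{j^2}$. Stage $j+1$ has not, provided that $2^{2j+1}>C$. So for large $j$, the color $f(j)$ is the one set by stage $j$.

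Suppose that machine $e$ computes $f$ in time $o(2^{j^2}/j^2)$. Its simulation by $U$ takes $o(2^{j^2})$ steps. For large $j$ with $e(j)=e$, the simulation thus finishes within stage $j$, and $f(j)$ differs from its output. This is a contradiction. □
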